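# Nearly $\mathcal H_2$ Pseudo-Optimal Reduction of Unstructured DAEs without Spectral Projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$ reduction of differential-algebraic equations (DAEs) relies on spectral projectors, which for large systems are available only under special structure. We show that they can be avoided for every regular, asymptotically stable linear DAE with a known upper bound $\nu$ on its index. Given reduced poles, input directions and $\varepsilon>0$, we use $\nu$ additional block solves with one real shift to construct a stable reduced model. Its strictly proper part has at most $1+\varepsilon$ times the squared $\mathcal H_2$ error of the projector-based pseudo-optimal model. No information on the spectrum of the DAE is needed. The polynomial part is only approximated, but the total error, weighted by a low-pass filter, does not exceed the pseudo-optimal error. For single-input single-output systems of large dimension, we prove that every deterministic algorithm using a bounded number of products and shifted solves needs $\nu$ additional shifts for this guarantee. For small $\varepsilon$, the moduli of these shifts must sum to at least a constant times $\nu^2\Lambda/\varepsilon$, where $-\Lambda$ is the sum of the reduced poles. Our method attains the first bound exactly and the second up to an absolute constant.

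## 1 Introduction

The transfer function of a linear DAE consists of a strictly proper part and a polynomial part. Established reduction methods approximate the former and keep the latter, see the survey [2]. This applies to balanced truncation [18] and to $\mathcal H_2$ optimal interpolation [7]. It also applies to the work of Seiwald, Castagnotto, Stykel and Lohmann [16], who carried the pseudo-optimal rational Krylov (PORK) algorithm [21] and the adaptive scheme CUREd SPARK [12] over to DAEs. Their procedure preserves stability and chooses the shifts and the reduced order by itself. However, the user must supply the spectral projectors which separate the two parts. These depend discontinuously on the system matrices, and formulas for them have to be derived for each class of models.

Two ways around this difficulty have been pursued. For particular block structures of index one and two, the projectors can be applied implicitly [7, 8]. Alternatively, the polynomial coefficients can be estimated from samples at high frequencies [1, 15], or the behavior at infinity can be built into the approximant [6, 14]. Moment matching for descriptor systems by a Möbius mapping is studied in [10]. We are not aware of a bound for these sample-based methods which compares them with the projector-based optimum uniformly over all DAEs. The obstacle is that a fast finite pole looks like a polynomial at all frequencies well below it.

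In this paper, we give such a bound and determine its cost. The method applies a shift-and-invert operator $\nu$ times to the input matrix, reduces the resulting system by PORK, and undoes the first step on the reduced model. The first step is classical. It is known as purification in eigenvalue computations [9] and underlies the computation of consistent initial values by implicit Euler steps [17]. The new results are the following.

1. For every regular, asymptotically stable DAE of index at most $\nu$, the method comes within a factor $1+\varepsilon$ of the squared pseudo-optimal error of the strictly proper part. The additional shift depends only on $\nu$, $\varepsilon$ and the reduced data (Theorem 1).
2. Quasi-optimality among reduced models with bounded poles carries over from the purified system to the DAE (Theorem 2).
3. In the single-input single-output (SISO) case, we find the best possible factor for any set of additional shifts. It obeys a quadratic law in $\nu$ which no deterministic black-box algorithm with a bounded number of operations can beat in large dimension (Theorems 3 and 4). Nor can such an algorithm always return the exact polynomial part.

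Section 2 collects the required facts on DAEs and pseudo-optimality. Section 3 presents the method and its error bound, and Section 4 combines it with other reduction techniques. The lower bounds are derived in Section 5, and Section 6 gives an example in closed form. Exact arithmetic is assumed throughout.

## 2 Fundamentals of Linear DAEs and Pseudo-Optimality

We study the real system
$$E\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}$$
with $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and transfer function $G(s)=C(sE-A)^{-1}B+D$. We call (1) *admissible* if the pencil is regular, its finite eigenvalues have negative real part, and its index is at most a given integer $\nu\ge1$. The pencil is then equivalent to the Weierstraß form
$$E=\operatorname{diag}(I,N),\qquad A=\operatorname{diag}(J,I),\qquad N^\nu=0. \tag{2}$$
The left and right spectral projectors $\Pi_l,\Pi_r$ select the first block. We have $G=G^{\rm sp}+P$ with $G^{\rm sp}\in\mathcal H_2$ and a polynomial $P$ of degree less than $\nu$. Functions in $\mathcal H_2$ are identified with their impulse responses in $L_2(0,\infty)$, and their norm is written $\|\cdot\|$.

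The reduced poles and input directions are given by a real, asymptotically stable, controllable pair $(A_r,B_r)$ of order $q\ge1$. After a change of basis, we may assume that it is *input normal*, that is,
$$A_r+A_r^T+B_rB_r^T=0. \tag{3}$$
The eigenvalues $\sigma_1,\dots,\sigma_q$ of $-A_r$ are the *shifts*. We set
$$\Lambda=\sum_{i=1}^q\operatorname{Re}\sigma_i=\tfrac12\|B_r\|_F^2,\qquad \rho=\|A_r\|_2 .$$
In Schur form, (3) shows that $-A_r$ is the sum of an imaginary diagonal matrix and a triangular part of $B_rB_r^*$ with halved diagonal. The Frobenius norm of the latter is at most $\sqrt2\Lambda$, so
$$\rho\le\max_i|\operatorname{Im}\sigma_i|+\sqrt2\,\Lambda\le2\sum_i|\sigma_i|. \tag{4}$$

Let $\mathcal G$ be the space of all functions $C_r(sI-A_r)^{-1}B_r$. By (3), the rows of $\varphi(t)=e^{tA_r}B_r$ are orthonormal. Hence the orthogonal projection onto $\mathcal G$ is
$$\mathcal Pg=c(g)\varphi,\qquad c(g)=\int_0^\infty g(t)\varphi(t)^T\,dt,\qquad \|\mathcal Pg\|=\|c(g)\|_F .$$

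**Definition 1** ([16, 21]). The *$\mathcal H_2$ pseudo-optimal* model of (1) is $\mathcal PG^{\rm sp}+P$. Its error is denoted by $e_\star=\|G^{\rm sp}-\mathcal PG^{\rm sp}\|$.

In our normalization, the PORK algorithm of [16] computes $c(G^{\rm sp})=CX$ from
$$AX+EXA_r^T+\Pi_lBB_r^T=0. \tag{5}$$
This takes one solve for each real shift and one for each conjugate pair. Our aim is to remove $\Pi_l$ from (5).

## 3 Reduction without Spectral Projectors

### 3.1 The Purified System

Fix $\alpha>0$ and define
$$B_0=B,\qquad W_i=(\alpha E-A)^{-1}B_i,\qquad B_{i+1}=\alpha EW_i. \tag{6}$$
We call $\widetilde G(s)=C(sE-A)^{-1}B_\nu$ the *purified system*. It is described by the operator
$$(\Psi g)(t)=\alpha\int_0^\infty e^{-\alpha\theta}g(t+\theta)\,d\theta,$$
which is an average of left shifts and hence a contraction on $L_2(0,\infty)$.

**Lemma 1.** *Whenever $\alpha E-A$ is nonsingular,*
$$G(s)=T(s)+(1-s/\alpha)^\nu\,\widetilde G(s),\qquad T(s)=D+\sum_{i=0}^{\nu-1}(1-s/\alpha)^i\,CW_i. \tag{7}$$
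*If (1) is admissible, then $B_\nu=\Pi_lB_\nu$ and $\widetilde G=\Psi^\nu G^{\rm sp}$.*

*Proof.* The resolvent identity gives
$$(sE-A)^{-1}B_i=W_i+(1-s/\alpha)(sE-A)^{-1}B_{i+1},$$
and (7) follows by induction. In the coordinates (2), the matrix $\alpha E(\alpha E-A)^{-1}$ has the diagonal blocks $\alpha(\alpha I-J)^{-1}$ and $\alpha N(\alpha N-I)^{-1}$. The $\nu$-th power of the second block vanishes. The first equals $\alpha\int_0^\infty e^{-\alpha\theta}e^{J\theta}d\theta$ and therefore acts on the impulse response as $\Psi$. ∎

Any reduced model $\widetilde G_r(s)=\widetilde C_r(sI-A_r)^{-1}B_r$ of the purified system now gives a reduced model of the DAE,
$$G_r(s)=T(s)+(1-s/\alpha)^\nu\,\widetilde G_r(s). \tag{8}$$
Put $M=I-A_r/\alpha$. Since $(1-s/\alpha)I-M=-(sI-A_r)/\alpha$, the two parts of $G_r$ are
$$
\begin{aligned}
G_r^{\rm sp}(s)&=\widetilde C_rM^\nu(sI-A_r)^{-1}B_r,\\
P_r(s)&=T(s)-\frac1\alpha\sum_{i=0}^{\nu-1}(1-s/\alpha)^i\,\widetilde C_rM^{\nu-1-i}B_r.
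\end{aligned} \tag{9}
$$
In particular, $\Psi^\nu G_r^{\rm sp}=\widetilde G_r$. The model $G_r$ has an admissible realization of order $q+\nu m$ whose finite eigenvalues are those of $A_r$.

### 3.2 The Projector-Free PORK Algorithm

> **Algorithm 1: PORK for unstructured DAEs**
>
> **Input:** $(E,A,B,C,D)$, index bound $\nu$, input normal pair $(A_r,B_r)$, $\alpha>0$
>
> **Output:** reduced model $G_r$
>
> 1. Compute $W_0,\dots,W_{\nu-1}$ and $B_\nu$ from (6).
> 2. Solve $AX+EXA_r^T+B_\nu B_r^T=0$ and set $\widetilde C_r=CX$.
> 3. Return $G_r=G_r^{\rm sp}+P_r$ as in (9).

By Lemma 1 and (5), the second step computes $\widetilde G_r=\mathcal P\widetilde G$. The following theorem is our first main result.

**Theorem 1.** *Let (1) be admissible, let $G_r$ be the output of Algorithm 1, and put $w(s)=(1+s/\alpha)^{-\nu}$. Then*
$$\|w\,(G-G_r)\|\le e_\star,\qquad \|G^{\rm sp}-G_r^{\rm sp}\|^2\le(1+\eta)\,e_\star^2, \tag{10}$$
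*where*
$$\eta=\frac1\alpha\Big\|\sum_{i=0}^{\nu-1}(M^T)^iB_rB_r^TM^i\Big\|_2\le\frac{2\nu\Lambda}{\alpha}\Big(1+\frac\rho\alpha\Big)^{2\nu-2}.$$
*In particular, $\eta\le\varepsilon$ whenever*
$$\alpha\ge\nu\max\{5\rho,\;3\Lambda/\varepsilon\}. \tag{11}$$

*Proof.* Decompose $g_i=\Psi^iG^{\rm sp}$ as $g_i=c_i\varphi+d_i$ with $c_i=c(g_i)$ and $\mathcal Pd_i=0$. Then $\|d_0\|=e_\star$ and $c_\nu=\widetilde C_r$. All these functions are smooth and decay exponentially. The definition of $\Psi$ gives $g_{i-1}=g_i-\dot g_i/\alpha$. As $\dot\varphi=A_r\varphi$, this reads
$$g_{i-1}=c_iM\varphi+d_i-\dot d_i/\alpha .$$
Integration by parts yields $c(\dot d_i)=-d_i(0)B_r^T-c(d_i)A_r^T=-d_i(0)B_r^T$. Applying $c$ and $I-\mathcal P$, we obtain
$$c_{i-1}=c_iM+\frac1\alpha d_i(0)B_r^T,\qquad d_{i-1}=d_i-\frac1\alpha(I-\mathcal P)\dot d_i. \tag{12}$$

We have $\langle d_i,(I-\mathcal P)\dot d_i\rangle=\langle d_i,\dot d_i\rangle=-\frac12\|d_i(0)\|_F^2$. Hence the second relation in (12) implies
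$$\|d_{i-1}\|^2\ge\|d_i\|^2+\frac1\alpha\|d_i(0)\|_F^2.$$
Summation over $i$ gives
$$\|d_\nu\|^2+\frac1\alpha\sum_{i=1}^\nu\|d_i(0)\|_F^2\le e_\star^2. \tag{13}$$
By (7) and (8), $w(G-G_r)$ is the product of $\widetilde G-\widetilde G_r$ and the all-pass function $(\alpha-s)^\nu/(\alpha+s)^\nu$. Its norm is therefore $\|d_\nu\|$, which proves the first bound in (10).

The first relation in (12) telescopes to
$$c_0-c_\nu M^\nu=\frac1\alpha\begin{bmatrix}d_1(0)&\cdots&d_\nu(0)\end{bmatrix}\begin{bmatrix}B_r^T\\ \vdots\\ B_r^TM^{\nu-1}\end{bmatrix}.$$
The squared spectral norm of the last factor is $\alpha\eta$. Thus (13) gives $\|c_0-c_\nu M^\nu\|_F^2\le\eta e_\star^2$. By orthogonality,
$$\|G^{\rm sp}-G_r^{\rm sp}\|^2=e_\star^2+\|c_0-c_\nu M^\nu\|_F^2,$$
and the second bound follows. The estimate of $\eta$ uses $\|B_r\|_2^2\le2\Lambda$ and $\|M\|_2\le1+\rho/\alpha$. Under (11), we have $(1+\rho/\alpha)^{2\nu}\le e^{2/5}<3/2$, so $\eta\le3\nu\Lambda/\alpha\le\varepsilon$. ∎

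### 3.3 Properties of the Reduced Model

**I. Independence of the spectrum.** The number $\eta$ is computable from reduced quantities. The DAE may have arbitrarily many finite eigenvalues near or beyond $-\alpha$, and its projectors may have arbitrarily large norm. If $e_\star=0$, then $G_r=G$ for every $\alpha$.

**II. Polynomial part and output error.** In general $P_r\ne P$, so the unweighted error $G-G_r$ does not belong to $\mathcal H_2$. Theorem 4 shows that black-box methods cannot avoid this. Since $|w|\le1$ on the imaginary axis, (10) gives $\|w(P-P_r)\|\le(1+\sqrt{1+\eta})\,e_\star$. For inputs in the Sobolev space $H^\nu(\mathbb R)$ which vanish for $t<0$, it also gives
$$\sup_t\|y(t)-y_r(t)\|_2\le e_\star\,\big\|(1+\alpha^{-1}\tfrac{d}{dt})^\nu u\big\|_{L_2}.$$
As $\alpha\to\infty$, this becomes the usual bound for the projector-based model.

**III. Continuity in the data.** A small perturbation of the pencil may change the index and create large unstable eigenvalues. The strictly proper part computed by Algorithm 1 nevertheless depends continuously on the data.

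**Proposition 1.** *Let (1) be admissible, let $\alpha\ge5\nu\rho$, and put $\mathcal D=\{s:\operatorname{Re}s\ge0,\ |s|\le2\alpha\}$. Apply Algorithm 1 with the same parameters to a second system $\widehat G$ whose pencil is nonsingular on $\mathcal D$ and otherwise arbitrary. If $\|\widehat G(s)-G(s)\|_F\le\delta$ on $\partial\mathcal D$, then $\|\widehat G_r^{\rm sp}-G_r^{\rm sp}\|\le2\sqrt\alpha\,\delta$.*

*Proof.* For either system, the solution in step 2 is
$$X=\frac1{2\pi i}\oint_{\partial\mathcal D}(sE-A)^{-1}B_\nu B_r^T(sI+A_r^T)^{-1}ds.$$
Multiply by $C$ and insert (7). The term containing $T$ is $O(s^{-2})$ and has all its poles inside $\mathcal D$, so its integral vanishes. Hence
$$\widetilde C_r=\frac1{2\pi i}\oint_{\partial\mathcal D}(1-s/\alpha)^{-\nu}G(s)B_r^T(sI+A_r^T)^{-1}ds .$$
On $\partial\mathcal D$ we have $|1-s/\alpha|\ge1$. By Bessel's inequality, the straight part contributes at most $\delta\sqrt{2\alpha/\pi}$ to the change of $\widetilde C_r$. The arc contributes at most $\alpha\delta\|B_r\|_2/(2\alpha-\rho)\le0.36\sqrt\alpha\,\delta$, because $\|B_r\|_2^2\le2\rho$. Finally, $\|M^\nu\|_2\le e^{1/5}$. ∎

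## 4 Adaptive Reduction and Balanced Truncation

### 4.1 Choice of the Reduced Poles

The purified system is strictly proper and has the original sparse pencil. In the SISO case, CUREd SPARK as given in [16] can thus be applied to it without change. Each cumulated model is pseudo-optimal for $\widetilde G$ [21], so Theorem 1 holds in every iteration, with $\eta$ evaluated for the current pair. The weighted error in (10) decreases monotonically.

It remains to ask whether good poles for $\widetilde G$ are good poles for $G^{\rm sp}$. Let $\mathcal R$ be the set of real, stable, strictly proper functions of McMillan degree at most $q$ whose poles have moduli summing to at most $\Omega$.

**Theorem 2.** *Let (1) be admissible, and let $\widetilde G_r\in\mathcal R$ satisfy $\|\widetilde G-\widetilde G_r\|\le\mu\inf_{H\in\mathcal R}\|\widetilde G-H\|$ for some $\mu\ge1$. Put $\vartheta=\big((1+4\Omega/\alpha)^{2\nu}-1\big)^{1/2}$. Then the model (8) satisfies*
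$$\|G^{\rm sp}-G_r^{\rm sp}\|\le\big(\mu+(1+\mu)\vartheta\big)\inf_{H\in\mathcal R}\|G^{\rm sp}-H\| .$$

*Proof.* Since $\Psi$ is a contraction, $|f|_\circ=(\|f\|^2-\|\Psi^\nu f\|^2)^{1/2}$ is a seminorm. On a realization with state matrix $F$, the operator $\Psi$ multiplies the output matrix by $(I-F/\alpha)^{-1}$. Thus $\Psi$ maps $\mathcal R$ into itself.

Let $H\in\mathcal R$, and put $a=\|\Psi^\nu(G^{\rm sp}-H)\|$ and $b=|G^{\rm sp}-H|_\circ$. By assumption, $\|\Psi^\nu(G^{\rm sp}-G_r^{\rm sp})\|\le\mu a$. Hence $f=H-G_r^{\rm sp}$ satisfies $\|\Psi^\nu f\|\le(1+\mu)a$.

By (4), $f$ has an input normal realization with $\|F\|_2\le4\Omega$. It follows that $\|f\|\le(1+4\Omega/\alpha)^\nu\|\Psi^\nu f\|$, and so $|f|_\circ\le\vartheta(1+\mu)a$. Therefore
$$\|G^{\rm sp}-G_r^{\rm sp}\|\le\sqrt{\mu^2a^2+\big(b+\vartheta(1+\mu)a\big)^2}\le\big(\mu+(1+\mu)\vartheta\big)\sqrt{a^2+b^2}.$$
The last square root equals $\|G^{\rm sp}-H\|$. ∎

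**Remark 1.** The loss $\vartheta$ tends to zero with $\nu\Omega/\alpha$, uniformly over all admissible DAEs. The theorem transfers a guarantee and does not create one: it makes no claim about the value of $\mu$ reached by a local optimizer such as SPARK.

### 4.2 Balanced Truncation

Purify the output matrix as well by setting $C_\nu=C\big(\alpha(\alpha E-A)^{-1}E\big)^\nu=C_\nu\Pi_r$. The system $(E,A,B_\nu,C_\nu)$ has the transfer function $\Psi^{2\nu}G^{\rm sp}$. The right-hand sides of its two projected Lyapunov equations [18, 19] are known without projectors.

**Corollary 1.** *Let (1) be admissible, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the Hankel singular values of $G^{\rm sp}$. Assume that the $q$-th and $(q+1)$-th Hankel singular values of $\Psi^{2\nu}G^{\rm sp}$ differ, and let $\widetilde G_r$ be its balanced truncation of order $q$. Then the model (8), formed with $2\nu$ in place of $\nu$, is asymptotically stable and satisfies*
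$$\|G(i\omega)-G_r(i\omega)\|_2\le2\Big(1+\frac{\omega^2}{\alpha^2}\Big)^\nu\sum_{j>q}\varsigma_j,\qquad\omega\in\mathbb R .$$

*Proof.* The Hankel operator of $\Psi g$ is that of $g$ followed by the contraction $\Psi$. Hence purification does not increase any Hankel singular value. Balanced truncation is stable under the stated assumption [13], and its $\mathcal H_\infty$ error is at most twice the sum of the discarded values [3]. Now use (7) and (8). ∎

## 5 The Cost of Avoiding the Projectors

We now show that the number and the size of the additional shifts in Theorem 1 are necessary. In this section, all systems are SISO. Sets of shifts are counted with multiplicity and are closed under conjugation. We write $\Sigma=\{\sigma_1,\dots,\sigma_q\}$, and the sum of two sets of shifts adds their multiplicities.

### 5.1 Optimal Use of Given Shifts

For a set $\mathcal A$ of shifts in the open right half-plane, let
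$$\Theta_{\mathcal A}(s)=\prod_{a\in\mathcal A}\frac{s-a}{s+a},$$
and let $\mathcal G_{\mathcal A}$ be the space of strictly proper functions with denominator $\prod_{a\in\mathcal A}(s+a)$. Then $\mathcal H_2$ is the orthogonal sum of $\mathcal G_{\mathcal A}$ and $\Theta_{\mathcal A}\mathcal H_2$, and $\mathcal G_\Sigma=\mathcal G$. Let $\mathcal P_{\mathcal A}f\in\mathcal G_{\mathcal A}$ be the Hermite interpolant of $f$ on $\mathcal A$. On $\mathcal H_2$ this is the orthogonal projection, but it is defined for polynomials too.

Let $(-S,b)$ be an input normal pair such that $S$ has spectrum $\mathcal A$. Then $\mathcal P_{\mathcal A}f$ has the output matrix $b^Tf(S^T)$. Moreover, (3) gives
$$1-B_r^T(sI-A_r)^{-1}B_r=\frac{\det(sI+A_r^T)}{\det(sI-A_r)}=\Theta_\Sigma(s).$$
For every real polynomial $p$, we thus have
$$\|\mathcal P_{\mathcal A}p\|=\|p(S)b\|_2,\qquad\|(\Theta_\Sigma p)^{\rm sp}\|=\|B_r^Tp(A_r)\|_2. \tag{14}$$

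**Definition 2.** For $|\mathcal A|\ge\nu$, the *excess* of $\mathcal A$ is
$$\chi(\mathcal A)=\max_{p\ne0,\ \deg p<\nu}\frac{\|(\Theta_\Sigma p)^{\rm sp}\|^2}{\|\mathcal P_{\mathcal A}p\|^2}.$$

The next result follows the pattern of optimal recovery in Hilbert spaces [5].

**Theorem 3.** *Let $|\mathcal A|\ge\nu$.*

1. *From the Hermite data of an admissible $G$ on $\Sigma+\mathcal A$, one can compute $H\in\mathcal G$ with $\|G^{\rm sp}-H\|^2\le(1+\chi(\mathcal A))e_\star^2$.*
2. *There is an admissible $G$ with at most $q+|\mathcal A|$ finite poles which vanishes on $\Sigma+\mathcal A$ and satisfies $\|G^{\rm sp}\|^2=(1+\chi(\mathcal A))e_\star^2>0$.*

*Proof.* Write $G=\mathcal P_\Sigma G+\Theta_\Sigma f$ and $f=p+h$, where $\deg p<\nu$ and $h\in\mathcal H_2$. Then
$$G^{\rm sp}=\big(\mathcal P_\Sigma G+(\Theta_\Sigma p)^{\rm sp}\big)+\Theta_\Sigma h. \tag{15}$$
The first summand lies in $\mathcal G$ and the second is orthogonal to $\mathcal G$, so $e_\star=\|h\|$.

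The data determine $\mathcal P_\Sigma G$ and $\mathcal P_{\mathcal A}f$. Let $\hat p$ minimize $\|\mathcal P_{\mathcal A}(f-\hat p)\|$ over all polynomials of degree less than $\nu$, and put $H=\mathcal P_\Sigma G+(\Theta_\Sigma\hat p)^{\rm sp}$. The function $\mathcal P_{\mathcal A}(\hat p-p)$ is an orthogonal projection of $h$, so its norm is at most $e_\star$. By (15),
$$\|G^{\rm sp}-H\|^2=e_\star^2+\|(\Theta_\Sigma(p-\hat p))^{\rm sp}\|^2\le(1+\chi(\mathcal A))e_\star^2 .$$

For the second claim, take a maximizer $p$ in Definition 2 and set $G=\Theta_\Sigma\,(p-\mathcal P_{\mathcal A}p)$. Then (15) holds with $\mathcal P_\Sigma G=0$ and $h=-\mathcal P_{\mathcal A}p$. ∎

### 5.2 Dependence on the Index

Let $L=\sum_{a\in\mathcal A}\operatorname{Re}a$. Bring $(S,b)$ to Hessenberg form by an orthogonal transformation, so that $b=\sqrt{2L}\,\mathbf e_0$. Because $S+S^T=bb^T$, the result is tridiagonal:
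$$S\mathbf e_0=L\mathbf e_0+\beta_1\mathbf e_1,\qquad S\mathbf e_j=\beta_{j+1}\mathbf e_{j+1}-\beta_j\mathbf e_{j-1}.$$
Here $\beta_j>0$ for $1\le j<|\mathcal A|$, and $\beta_{|\mathcal A|}=0$. Define
$$\gamma_0=1/L,\qquad\gamma_{j-1}\gamma_j=\beta_j^{-2},\qquad\tau_k=\gamma_0+\dots+\gamma_{k-1},\qquad\tau_0=0.$$
The $\gamma_j$ are the Routh coefficients of $\prod_{a\in\mathcal A}(s+a)$. Indeed, $\Theta_{\mathcal A}=1-b^T(sI+S)^{-1}b$ and the tridiagonal form give
$$\frac{1+\Theta_{\mathcal A}}{1-\Theta_{\mathcal A}}=\frac1L\Big(s+\cfrac{\beta_1^2}{s+\cfrac{\beta_2^2}{s+\cdots}}\Big)=\gamma_0s+\cfrac1{\gamma_1s+\cfrac1{\gamma_2s+\cdots}}. \tag{16}$$

**Lemma 2.** *Let $|\mathcal A|\ge\nu$. For every $1\le k\le\nu$ with $e^{\rho\tau_{k-1}}\le2$,*
$$\Lambda\tau_k\big(2-e^{\rho\tau_{k-1}}\big)^2\le\chi(\mathcal A)\le\Lambda\tau_\nu\,e^{2\rho\tau_{\nu-1}}. \tag{17}$$
*Consequently, $\chi(\mathcal A)\ge\frac\Lambda2\min\{\tau_\nu,\frac1{4\rho}\}$.*

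*Proof.* Let $\pi_j$ be the polynomial of degree $j$ with $\pi_j(S)b=\mathbf e_j$, and put $v_j(s)=(-1)^j\pi_j(-s)$. Then
$$v_0=(2L)^{-1/2},\qquad\beta_1v_1=(s+L)v_0,\qquad\beta_{j+1}v_{j+1}=sv_j+\beta_jv_{j-1}.$$
At $s=0$, this gives $\beta_{j+1}v_{j+1}(0)v_j(0)=\frac12$, whence $v_j(0)=\sqrt{\gamma_j/2}$. The normalized polynomials $Q_j=v_j/v_j(0)$ satisfy
$$Q_{-1}=Q_0=1,\qquad Q_{j+1}=Q_{j-1}+\gamma_js\,Q_j .$$
They have nonnegative coefficients, and $Q_j(\rho)\le e^{\rho\tau_j}$ by induction. Hence $\|Q_j(-A_r)-I\|_2\le e^{\rho\tau_j}-1$.

For $p=\sum_{j<\nu}(-1)^j\xi_j\pi_j$, formula (14) becomes
$$\|\mathcal P_{\mathcal A}p\|=\|\xi\|_2,\qquad\|(\Theta_\Sigma p)^{\rm sp}\|=\Big\|\sum_{j<\nu}\xi_j\sqrt{\gamma_j/2}\;B_r^TQ_j(-A_r)\Big\|_2.$$
As $\|B_r\|_2^2=2\Lambda$, the Cauchy–Schwarz inequality gives the upper bound in (17). The lower bound results from $\xi_j=\sqrt{\gamma_j}$ for $j<k$ and $\xi_j=0$ otherwise.

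For the last claim, take the largest $k\le\nu$ with $\rho\tau_{k-1}\le\frac14$. Then $k=\nu$ or $\tau_k>\frac1{4\rho}$, and $(2-e^{1/4})^2>\frac12$. ∎

Thus $\chi(\mathcal A)$ is close to $\Lambda\tau_\nu$ when $\rho\tau_\nu$ is small. The next lemma bounds $\tau_\nu$ for every arrangement of the shifts.

**Lemma 3.** *If $|\mathcal A|\ge\nu$ and $\Gamma=\sum_{a\in\mathcal A}|a|$, then $\tau_\nu\ge\nu^2/(11\,\Gamma)$.*

*Proof.* For $\nu=1$ we have $\tau_1=1/L\ge1/\Gamma$. Let $k=\nu-1\ge1$.

We first estimate the singular values $s_j(S)$. In a suitable complex Schur basis, $S$ is lower triangular with diagonal entries $a_j\in\mathcal A$, and $b$ has the entries $b_j=\sqrt{2\operatorname{Re}a_j}$. The relation $S+S^*=bb^*$ gives $S_{ij}=b_ib_j$ for $i>j$. Hence $S-i\operatorname{diag}(\operatorname{Im}a_j)$ is the compression of the operator $f\mapsto\int_0^tf$ on $L_2(0,2L)$ to the step functions on consecutive intervals of lengths $b_j^2$. This operator has the singular values $4L/((2j-1)\pi)$. Ky Fan's inequality $s_{2j-1}(X+Y)\le s_j(X)+s_j(Y)$, see [4], yields
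$$s_{2j-1}(S)\le\frac1j\sum_{a\in\mathcal A}\Big(\frac4\pi\operatorname{Re}a+|\operatorname{Im}a|\Big)\le\frac{1.62\,\Gamma}j.$$
It follows that $s_j(S)\le3.24\,\Gamma/j$ for all $j$.

The product $\beta_1\cdots\beta_k$ is a $k\times k$ minor of the tridiagonal form. Therefore
$$\beta_1\cdots\beta_k\le s_1(S)\cdots s_k(S)\le\frac{(3.24\,\Gamma)^k}{k!}\le\Big(\frac{9\,\Gamma}k\Big)^k .$$
Using $\gamma_{j-1}+\gamma_j\ge2/\beta_j$ and the inequality of arithmetic and geometric means, we conclude that
$$\tau_\nu\ge\frac{\gamma_0}2+\sum_{j=1}^k\frac1{\beta_j}\ge\frac1\Gamma\Big(\frac12+\frac{k^2}9\Big)\ge\frac{(k+1)^2}{11\,\Gamma}.\qquad∎$$

The order $\nu^2/\Gamma$ is attained by repeating an arbitrary real shift. A large shift can thus be traded for more solves with a factorization that is already available.

**Corollary 2.** *Let $\mathcal A$ consist of $d\ge2\nu$ copies of $a>0$. If $da\ge\nu^2\max\{7\rho,2\Lambda/\varepsilon\}$, then $\chi(\mathcal A)\le\varepsilon$. Moreover, $\chi(\mathcal A)=(1+o(1))\,\nu^2\Lambda/(da)$ as $d\to\infty$.*

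*Proof.* We use the classical continued fraction [20, Ch. XVIII]
$$\frac{(z+1)^d+(z-1)^d}{(z+1)^d-(z-1)^d}=\frac1d\Big(z+\cfrac{d^2-1}{3z+\cfrac{d^2-4}{5z+\cdots}}\Big).$$
Comparison with (16) at $z=s/a$ gives $\beta_j^2=a^2(d^2-j^2)/(4j^2-1)$. Hence $\gamma_j=(2j+1)t_j/(da)$ with $t_0=1$ and $t_{j-1}t_j=(1-j^2/d^2)^{-1}$. By induction, $1\le t_j\le(1-j^2/d^2)^{-1}$. Thus
$$\frac{\nu^2}{da}\le\tau_\nu\le\frac{\nu^2}{da}\Big(1-\frac{\nu^2}{d^2}\Big)^{-1}\le\frac{4\nu^2}{3da}.$$
Both claims follow from (17), the first because $e^{8/21}<3/2$. ∎

### 5.3 A Lower Bound for Black-Box Algorithms

A large-scale method sees more than values of $G$. It obtains state vectors and may submit right-hand sides of its own, for example to approximate the projectors. We show that this does not help in the worst case.

**Definition 3.** A *black-box algorithm with budget $\kappa$* is a deterministic procedure which receives $n$, $B$, $C$ and $D=0$, and performs at most $\kappa$ operations. An operation is either

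- the product of a real vector with $E$, $A$, $E^T$ or $A^T$, or
- a solve with $zE-A$ or its transpose, for any $z\in\mathbb C$ and any complex right-hand side.

Each operation may depend on all previous answers, and all other computations are free. The *shift set* $\mathcal Z$ of a run contains $z$ once for each solve with real $z$, and both $z$ and $\bar z$ for each solve with nonreal $z$.

The following lemma uses the resisting oracle technique of information-based complexity, see, e.g., [11].

**Lemma 4.** *For all $\kappa,k,\nu$ there is $n_0=O(\kappa^3+k+\nu)$ with the following property. For $n\ge n_0$, every black-box algorithm with budget $\kappa$ has a run, with shift set $\mathcal Z$, which is consistent with every admissible transfer function $G$ that has at most $k$ finite poles and vanishes on $\mathcal Z$. That is, each such $G$ has an admissible realization of dimension $n$ producing this run.*

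*Proof. Bookkeeping.* Let $\mathcal X$ and $\mathcal Y$ be the spaces of real strictly proper and real proper rational functions of $\lambda$. We keep four lists of vectors in $\mathbb R^n$: states $x$, right-hand sides $y$, and their counterparts $x'$, $y'$ for the transposed operations. Each vector carries a *label*, which is a finite tuple of functions indexed by *channels* $0,1,2,\dots$. The entries lie in $\mathcal X$ for $x,x'$ and in $\mathcal Y$ for $y,y'$.

For each transposed channel $i$ and each direct channel $j$ we fix a linear functional $\ell_{ij}$ on $\mathcal X$, with $\ell_{00}=0$. We maintain two properties.

- In each list, the vectors are linearly independent, and so are the labels. Labels are extended linearly to the span.
- The products $y'^Tx$ and $x'^Ty$ equal $\sum_{i,j}\ell_{ij}(f_ih_j)$, where $f$ labels the primed vector and $h$ the unprimed one.

At the start, arbitrary nonzero vectors $B$ and $C^T$ form the lists of $y$ and $y'$. Both have the label $1$ in channel $0$.

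*Answering an operation.* We describe the direct operations, as the transposed ones are symmetric. Real and imaginary parts are processed one after the other.

A submitted vector is a state if it is to be multiplied, and a right-hand side otherwise. If it lies outside the span of its list, we append it and open a new channel $j$. Its label in that channel is $1/(\lambda-1)$ for a state and $1$ for a right-hand side, and it is zero elsewhere. The labels of the paired list remain independent after multiplication by this function. Hence the new functionals $\ell_{ij}$ can be chosen so that the second property holds.

If the submitted vector has label $h$, the answer gets the label $h$ for a product with $E$, $\lambda h$ for a product with $A$, and $h/(z-\lambda)$ for a solve. If this label lies in the span of the labels of the target list, we return the corresponding vector. Otherwise, we append and return a vector outside the span of that list which has the prescribed products. Each list has at most $2\kappa+1$ entries, so such a vector exists for $n>4\kappa+2$. This defines the run.

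*A realization for the labels.* All labels have the common denominator $\omega(\lambda)=(\lambda-1)\prod_{z\in\mathcal Z}(\lambda-z)$. The products $f_0h_0$ have the denominator $\prod_{z\in\mathcal Z}(\lambda-z)$. For $h\in\mathcal X$ and a function $F$ analytic at the poles of $h$, let $\ell_F(h)$ be minus the sum of the residues of $Fh$ at these poles. Thus $\ell_F(1/(z-\lambda))=F(z)$, and $\ell_G(f_0h_0)=0$ because $G$ vanishes on $\mathcal Z$.

Put $G_{00}=G$, and choose $a>0$ with $\omega(-a)\ne0$. For $(i,j)\ne(0,0)$, Hermite interpolation gives a real strictly proper $G_{ij}$ with denominator $(s+a)^{2\deg\omega}$ such that $\ell_{G_{ij}}=\ell_{ij}$ on all functions in $\mathcal X$ with denominator $\omega^2$.

Realize each $G_{ij}$ in the form (2) with a minimal finite part. The direct sum has input vectors $b_j$ and output rows $c_i$. For each direct channel $j$, append an unobservable Jordan block of size $\deg\omega+1$ with eigenvalue $-a$, which is driven only by $b_j$ and is controllable from it. Append dual blocks for the transposed channels, and fill up to dimension $n$ with decoupled states at $-a$. This gives an admissible pencil $(\hat E,\hat A)$ of the form (2), and it requires only $n\ge n_0=O(\kappa^3+k+\nu)$.

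For $h\in\mathcal X$ and $f\in\mathcal Y$ with poles among the zeros of $\omega$, define
$$h_X=\operatorname{diag}\big(h(J),\ \zeta^{-1}h(1/\zeta)|_{\zeta=N}\big),\qquad f_Y=\operatorname{diag}\big(f(J),\ f(1/\zeta)|_{\zeta=N}\big).$$
These matrices commute with each other and with $\hat E,\hat A$. They satisfy
$$\hat Eh_X=h_Y,\qquad\hat Ah_X=(\lambda h)_Y,\qquad f_Yh_X=(fh)_X.$$
Since $(1/(z-\lambda))_X=(z\hat E-\hat A)^{-1}$, a partial fraction expansion gives $c_ih_Xb_j=\ell_{G_{ij}}(h)$.

Assign to a label $h$ the state $\hat x=\sum_j(h_j)_Xb_j$ or the right-hand side $\hat y=\sum_j(h_j)_Yb_j$, and proceed dually with the $c_i$. These vectors satisfy all relations of the run for $(\hat E,\hat A)$ and have the prescribed products. The appended blocks make each list linearly independent.

*Change of coordinates.* Suppose that $X,\hat X,Y,\hat Y$ have $n$ rows and full column rank, and that $Y^TX=\hat Y^T\hat X$. Then there is a nonsingular $V$ with $V\hat X=X$ and $Y^TV=\hat Y^T$. To see this, extend the columns of $X$ to a basis, first by vectors which $Y^T$ maps to a fixed basis of a complement of the range of $Y^TX$, and then by vectors in $\ker Y^T$. Do the same for $\hat X,\hat Y$, and let $V$ map one basis to the other.

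Apply this to the lists $(x,y')$ to obtain $V$, and to the lists $(y,x')$ to obtain $U$. The system $(U\hat EV^{-1},U\hat AV^{-1},Ub_0,c_0V^{-1})$ has the transfer function $G$ and produces the run. ∎

We can now state our second main result.

**Theorem 4.** *Fix $\Sigma$, $\nu$ and $\kappa$. There is $n_0=O(\kappa^3+q+\nu)$ such that, for $n\ge n_0$ and every black-box algorithm with budget $\kappa$, some admissible SISO system of dimension $n$ has the properties below. Here $\mathcal Z_+$ denotes the shifts in the open right half-plane which the algorithm uses on this system, and $\mathcal A=\mathcal Z_+\setminus\Sigma$.*

1. *Another admissible system produces the same run and has a different polynomial part.*
2. *Suppose that, on every admissible system of dimension $n$, the algorithm returns $H\in\mathcal H_2$ with $\|G^{\rm sp}-H\|^2\le(1+\varepsilon)e_\star^2$. Then $|\mathcal Z_+|\ge q+\nu$ and $\varepsilon\ge\chi(\mathcal A)$.*
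3. *If, in addition, $0<\varepsilon<\Lambda/(8\rho)$, then*
$$\sum_{a\in\mathcal A}|a|\ \ge\ \frac{\nu^2\Lambda}{22\,\varepsilon}.$$

*Proof.* Take the run from Lemma 4 and the corresponding realization of $G=0$. All functions below have $O(q+\kappa)$ finite poles, which fixes $k$ in that lemma.

We first remove the influence of the shifts with $\operatorname{Re}z\le0$. Let $G_0$ be admissible and vanish on $\mathcal Z_+$. For each remaining shift $z$, multiply $G_0$ by $(s-z)/(s-z+\delta)$, raised to the multiplicity of $z$ in $\mathcal Z$ plus the pole order of $G_0$ at $z$. For all sufficiently small $\delta>0$, the product $G_\delta$ is admissible and vanishes on $\mathcal Z$. Thus it is consistent with the run.

Each factor has modulus at most one on the imaginary axis and tends to one almost everywhere. Applied to a polynomial $p$, it creates the strictly proper part $-\delta\,p(z-\delta)/(s-z+\delta)$, of norm $O(\sqrt\delta)$, and changes the polynomial part by $O(\delta)$. Dominated convergence and induction over the factors show that $G_\delta^{\rm sp}\to G_0^{\rm sp}$ in $\mathcal H_2$.

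The choice $G_0=\Theta_{\mathcal Z_+}$ gives a function $G_\delta$ with polynomial part $1$. This proves the first claim.

Under the hypothesis of the second claim, the output of the run is $H=0$, since $G=0$ has $e_\star=0$. Applying the guarantee to $G_\delta$ and letting $\delta\to0$, we obtain
$$\|G_0^{\rm sp}\|^2\le(1+\varepsilon)\,e_\star(G_0)^2 \tag{18}$$
for every $G_0$ as above. If $|\mathcal Z_+|<q+\nu$, then
$$G_0(s)=\prod_{z\in\mathcal Z_+}(s-z)\Big/\prod_{i=1}^q(s+\sigma_i)$$
is admissible and satisfies $0\ne G_0^{\rm sp}\in\mathcal G$. This contradicts (18). Hence $|\mathcal Z_+|\ge q+\nu$ and $|\mathcal A|\ge\nu$. The function from part 2 of Theorem 3 vanishes on $\Sigma+\mathcal A\supseteq\mathcal Z_+$, so (18) gives $\varepsilon\ge\chi(\mathcal A)$.

Finally, let $\varepsilon<\Lambda/(8\rho)$. Then the minimum in Lemma 2 must equal $\tau_\nu$. Lemma 3 yields $\varepsilon\ge\Lambda\tau_\nu/2\ge\nu^2\Lambda/(22\,\Gamma)$. ∎

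**Remark 2.** For $\varepsilon<\Lambda/(8\rho)$, the choice $\alpha=3\nu\Lambda/\varepsilon$ satisfies (11). Algorithm 1 then uses exactly $q+\nu$ shifts, and the additional ones sum to $3\nu^2\Lambda/\varepsilon$. Their number is minimal, and their sum is minimal up to the factor $66$, uniformly in $q$, $\nu$, $\Sigma$ and $\varepsilon$. Theorem 4 does not apply to methods which inspect the entries of $E$ and $A$, such as those exploiting a known block structure.

## 6 An Example

Consider an index-one system with $G(s)=1/(s+\lambda)+P$, where $\lambda>0$ and the constant $P$ are unknown. Let $q=\nu=1$ with a real shift $\sigma\ne\lambda$. The pseudo-optimal model and Algorithm 1 give
$$\mathcal PG^{\rm sp}=\frac{2\sigma}{\sigma+\lambda}\,\frac1{s+\sigma},\qquad G_r^{\rm sp}=\frac{\alpha+\sigma}{\alpha+\lambda}\,\mathcal PG^{\rm sp}.$$
Since $e_\star^2=\frac1{2\lambda}\big(\frac{\lambda-\sigma}{\lambda+\sigma}\big)^2$, we find
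$$\frac{\|G^{\rm sp}-G_r^{\rm sp}\|^2}{e_\star^2}=1+\frac{4\sigma\lambda}{(\alpha+\lambda)^2}\le1+\frac\sigma\alpha .$$

Equality holds at $\lambda=\alpha$, in agreement with the value $\chi(\{\alpha\})=\sigma/\alpha$ from Lemma 2. For $\lambda\gg\alpha$, the algorithm treats the fast pole as part of $P$. This costs little, because the pseudo-optimal model captures almost none of that pole either. The correction by $M^\nu$ in (9) is essential: without it, the factor $(\alpha+\sigma)/(\alpha+\lambda)$ becomes $\alpha/(\alpha+\lambda)$, and the error ratio is unbounded as $\lambda\to\sigma$.

## 7 Conclusions

For every regular, asymptotically stable DAE with a known index bound $\nu$, the squared pseudo-optimal error of the strictly proper part can be attained up to a factor $1+\varepsilon$ without spectral projectors. The price is one additional factorization and $\nu$ block solves. The polynomial part is then controlled in a weighted norm instead of being matched exactly. In the deterministic black-box model for large SISO systems, exact matching cannot be guaranteed, and $\nu$ additional shifts are necessary. For small $\varepsilon$, their total modulus must be of order at least $\nu^2\Lambda/\varepsilon$.

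Proposition 1 covers perturbations of the system, but we have neither analyzed rounding errors in the individual solves nor carried out numerical experiments. Since the resolvent may grow like $\alpha^{\nu-1}$, the best choice of $\alpha$ in finite precision remains to be studied.

## References

[1] A. C. Antoulas, I. V. Gosea, and M. Heinkenschloss. Data-driven model reduction for a class of semi-explicit DAEs using the Loewner framework. In *Progress in Differential-Algebraic Equations II*. Springer, 2020.

[2] P. Benner and T. Stykel. Model order reduction for differential-algebraic equations: a survey. In *Surveys in Differential-Algebraic Equations IV*. Springer, 2017.

[3] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39 (1984).

[4] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.

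[5] M. Golomb and H. F. Weinberger. Optimal approximation and error bounds. In *On Numerical Approximation*. Univ. of Wisconsin Press, 1959.

[6] I. V. Gosea and J. Heiland. Implicit and explicit matching of non-proper transfer functions in the Loewner framework. arXiv:2311.05519.

[7] S. Gugercin, T. Stykel, and S. Wyatt. Model reduction of descriptor systems by interpolatory projection methods. *SIAM J. Sci. Comput.* 35 (2013).

[8] M. Heinkenschloss, D. C. Sorensen, and K. Sun. Balanced truncation model reduction for a class of descriptor systems with application to the Oseen equations. *SIAM J. Sci. Comput.* 30 (2008).

[9] K. Meerbergen and A. Spence. Implicitly restarted Arnoldi with purification for the shift-invert transformation. *Math. Comp.* 66 (1997).

[10] D. Militaru, D. Jungheatu, A. Sperilă, and T. C. Ionescu. Moment matching for descriptor systems: a Möbius mapping approach. arXiv:2609.06716.

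[11] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).

[12] H. K. F. Panzer. *Model Order Reduction by Krylov Subspace Methods with Global Error Bounds and Automatic Choice of Parameters*. Dissertation, TU München, 2014.

[13] L. Pernebo and L. M. Silverman. Model reduction via balanced state space representations. *IEEE Trans. Automat. Control* 27 (1982).

[14] D. Pradovera, I. V. Gosea, and J. Heiland. Barycentric rational approximation for learning the index of a dynamical system from limited data. arXiv:2410.02000.

[15] J. Przybilla and M. Voigt. Model reduction of parametric differential-algebraic systems by balanced truncation. arXiv:2108.08646.

[16] P. Seiwald, A. Castagnotto, T. Stykel, and B. Lohmann. $\mathcal H_2$ pseudo-optimal reduction of structured DAEs by rational interpolation. arXiv:1804.08755.

[17] R. F. Sincovec, A. M. Erisman, E. L. Yip, and M. A. Epton. Analysis of descriptor systems using numerical algorithms. *IEEE Trans. Automat. Control* 26 (1981).

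[18] T. Stykel. Gramian-based model reduction for descriptor systems. *Math. Control Signals Systems* 16 (2004).

[19] T. Stykel. Low-rank iterative methods for projected generalized Lyapunov equations. *Electron. Trans. Numer. Anal.* 30 (2008).

[20] H. S. Wall. *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.

[21] T. Wolf. *$\mathcal H_2$ Pseudo-Optimal Model Order Reduction*. Dissertation, TU München, 2014.
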